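# Eigenvalue tests for sensitivity-based coordination with coupled inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity-based coordination solves a strictly convex quadratic program by an iteration that is affine on each active set. We ask whether the eigenvalues of these affine iterations can certify global convergence. We consider $N$ controllers with fixed proximal weights, each having at most $\kappa$ inequality constraints that are linearly independent in its own variables. Global linear convergence is shown to follow if $N+1$ particular active sets have spectral radius below a threshold of order $1/(\sqrt N\log 2\kappa)$. For this test, the order is optimal for large $\kappa$. Checking all active sets does not yield a threshold independent of the problem size. For every $\varepsilon>0$, there is a problem with two controllers in which every active set has spectral radius at most $\varepsilon$, while the iteration diverges exponentially from an open set of starting points. The last result is an existence statement, and such problems are necessarily large.

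*Keywords:* Distributed model predictive control; Distributed optimization; Active sets; Global convergence

## 1. Introduction

In the distributed model predictive control method of Scheu and Marquardt [1], every controller solves a small quadratic program (QP). It enforces its own constraints exactly and accounts for the other controllers through first-order sensitivities. For a fixed active set $\mathcal A$, one round of coordination is an affine map with a matrix $G_{\mathcal A}$. The convergence test of [1, Theorem 5] asks for $\|G_{\mathcal A}\|<1$ on all active sets. The outcome of this test depends on the units of the variables and constraints, and the number of active sets grows exponentially.

Further convergence conditions have been derived for moving horizon estimators based on the same coordination mechanism [2,3]. Pierer von Esch et al. [4] treat nonconvex programs and prove local convergence under a norm bound on the Jacobian at the solution. In [5], they show that strong coupling can cause an instability which no proximal term removes, and they propose a modified, locally convergent method. In their examples, the divergence is visible in the eigenvalues of the linear iteration.

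Eigenvalues do not depend on units, and they decide convergence when the active set is fixed. For general nonlinear maps, stable Jacobians do not imply global convergence, as the counterexamples to the discrete Markus–Yamabe and Kalman conjectures show [6,7]. The matrices $G_{\mathcal A}$, however, all stem from one symmetric optimality system. This suggests a question which, to our knowledge, has not been posed:

*How small must the spectral radii of the $G_{\mathcal A}$ be to guarantee global convergence, and does some fixed margin suffice for all problems?*

We prove that a margin of order $1/(\sqrt N\log2\kappa)$ suffices, and that it has to be checked on only $N+1$ active sets. We then prove that no fixed margin suffices, even for two controllers and even if every active set is checked. For Euclidean norms, in contrast, the fixed margin $1/2$ is sufficient.

Section 2 states the problem. Section 3 contains the convergence results, and Section 4 their limits. Section 5 concludes the paper. Two function-theoretic lemmas are proved in the appendices.

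## 2. Problem formulation

We consider the QP of [1, Eq. (4)],

$$\min_p\ \tfrac12p^THp+b^Tp\quad\text{s.t.}\quad Cp+e\ge0,\tag{1}$$

where $H=\sum_{i=1}^N\mathbf A^i$ and $\mathbf A^i$ is the Hessian of the objective of controller $i$. Controller $i$ owns the block $p_i$ of $p$ and a set $\mathcal A_i$ of $\kappa_i\le\kappa$ constraints, where $\kappa\ge1$. We write $C=E+F$, with $E$ the block-diagonal part of $C$. Given fixed proximal weights $\Omega^i\succeq0$, let

$$W=\operatorname{diag}(\mathbf A^i_{ii}+\Omega^i),\qquad R=W-H.$$

The assumptions of [1] are made throughout.

**Assumption 1.** The matrices $\mathbf A^i$ are symmetric positive definite, and $E$ has full row rank.

Stacking the optimality conditions of the local problems gives the coordination method.

**Algorithm 2** ([1]). Starting from $(p^{[0]},\lambda^{[0]})$, iterate the map $\Psi:(p,\lambda)\mapsto(p^+,\lambda^+)$ defined by

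$$Wp^+=Rp-b+E^T\lambda^++F^T\lambda,\qquad 0\le\lambda^+\perp Ep^++Fp+e\ge0.\tag{2}$$

The fixed points of $\Psi$ are the primal-dual solutions of (1). The matrices tested in [1, Eq. (9)] are

$$G_{\mathcal A}=\begin{bmatrix}W&-E_{\mathcal A}^T\\-E_{\mathcal A}&0\end{bmatrix}^{-1}\begin{bmatrix}R&F_{\mathcal A}^T\\F_{\mathcal A}&0\end{bmatrix},$$

where the subscript selects rows. We denote the spectral radius by $\rho(\cdot)$ and the Euclidean norm by $\|\cdot\|$.

**Remark 3.** Every $G_{\mathcal A}$ occurs at the solution for some $b$ and $e$. Let $\lambda^*\ge0$ be positive exactly on $\mathcal A$, let $e\ge0$ vanish exactly on $\mathcal A$, and set $b=C^T\lambda^*$. Then $(0,\lambda^*)$ is a fixed point. Near it, $\Psi$ is affine and acts as $G_{\mathcal A}$ on the invariant subspace where the multipliers outside $\mathcal A$ vanish.

The substitution $p\to W^{1/2}p$ preserves all spectra and gives $W=I$. In these coordinates, set

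$$\Gamma=E^T(EE^T)^{-1}F,\qquad\mu=E^T\lambda,\qquad x=p-\mu.$$

Let $\Pi_{\mathcal C}$ be the projection onto the cone $\mathcal C=\{E^T\lambda:\lambda\ge0\}$. Then (2) becomes

$$x^+=Rp+\Gamma^T\mu-b,\qquad\mu^+=\Pi_{\mathcal C}\big(-x^+-\Gamma p-E^T(EE^T)^{-1}e\big).\tag{3}$$

In particular, $\Psi$ is continuous.

## 3. Convergence analysis

### 3.1. The test based on norms

The matrix $G_{\mathcal A}$ is not the full Jacobian of an affine piece of $\Psi$. The term $F^T\lambda$ in (2) also contains the multipliers of constraints that have just become inactive, and these do not appear in [1, Eq. (B.14)]. The following result accounts for them, using the standard device of decoupling by random subsets.

**Proposition 4.** *If $\|G_{\mathcal A}\|\le L$ for all $\mathcal A$, then $\Psi$ is $2L$-Lipschitz. Hence Algorithm 2 converges globally if $L<1/2$.*

**Proof.** As $\Psi$ is continuous and piecewise affine, it suffices to bound the Jacobian $J$ of the piece with active set $\mathcal A$. The block row of $J$ belonging to controller $i$ depends only on $\mathcal A\cap\mathcal A_i$, and it vanishes in the columns of $\lambda_i$. For a vector $v$ with blocks $v_i$, write

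$$J^Tv=\Big(\sum_i\alpha_i,\ \big(\textstyle\sum_{i\ne j}\beta_{ij}\big)_j\Big),$$

where $\alpha_i$ and $\beta_{ij}$ are the contributions of $v_i$ to the $p$- and $\lambda_j$-components.

Let $\mathcal S$ be a set of controllers, and obtain $\mathcal A'$ from $\mathcal A$ by activating all constraints of the controllers outside $\mathcal S$. Then $G_{\mathcal A'}$ agrees with $J$ in the rows of $\mathcal S$ and the columns of $p$ and $\lambda_j$, $j\notin\mathcal S$. Therefore

$$\Big\|\sum_{i\in\mathcal S}\alpha_i\Big\|^2+\sum_{j\notin\mathcal S}\Big\|\sum_{i\in\mathcal S}\beta_{ij}\Big\|^2\le L^2\sum_{i\in\mathcal S}\|v_i\|^2.$$

Averaging over all $\mathcal S$ and using Jensen's inequality gives

$$\tfrac14\Big\|\sum_i\alpha_i\Big\|^2+\tfrac18\sum_j\Big\|\sum_{i\ne j}\beta_{ij}\Big\|^2\le\tfrac12L^2\|v\|^2.$$

Thus $\|J\|\le2L$. □

### 3.2. A test based on $N+1$ spectral radii

We use the empty active set and the $N$ sets in which exactly the constraints of one controller are active:

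$$\hat\rho=\max\{\rho(G_\emptyset),\rho(G_{\mathcal A_1}),\dots,\rho(G_{\mathcal A_N})\}.$$

**Theorem 5.** *Under Assumption 1, there is a norm, independent of $b$ and $e$, in which $\Psi$ has the Lipschitz constant*

$$q=3\sqrt N\,\big(5+\lceil\log_2\kappa\rceil\big)\,\hat\rho.\tag{4}$$

*Consequently, $\rho(G_{\mathcal A})\le q$ for every $\mathcal A$. If $q<1$, Algorithm 2 converges linearly to the solution of (1) from every starting point.*

The proof uses Pontryagin's theorem in finite dimensions [8]: if $J=\operatorname{diag}(I,-I_k)$ and $JZ$ is Hermitian, then $Z$ has a $k$-dimensional complex invariant subspace on which $v^*Jv\le0$. The logarithm comes from an estimate of Kahan [9].

**Proof.** Let $W=I$. Then $G_\emptyset=R$ is symmetric, so $\|R\|\le\hat\rho$.

Fix a controller $i$ with $\kappa_i\ge1$. Let $P_i$ be the orthogonal projector onto the range of $E_{\mathcal A_i}^T$, and let $\Gamma_i=P_i\Gamma$. Since the diagonal blocks of $F$ vanish, $\Gamma_iP_i=0$. In the variables $(x,\mu)$ with $\mu\in\operatorname{range}P_i$, the matrix $G_{\mathcal A_i}$ becomes the map $Z$ given by

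$$x^+=Rx+(R+\Gamma_i^T)\mu,\qquad\mu^+=-(P_iR+\Gamma_i)x-P_iR\mu.\tag{5}$$

Its symmetric part is $\operatorname{diag}(R,-P_iRP_i)$, which has norm at most $\hat\rho$. Moreover, $\operatorname{diag}(I,-I)Z$ is symmetric. Hence $Z$ has an invariant subspace $\mathcal L$ of dimension $\kappa_i$ on which $\|x\|\le\|\mu\|$. By counting dimensions, every $\mu$ occurs in some element of $\mathcal L$.

Write the restriction $Z_{\mathcal L}$ in Schur form. Its Hermitian part $Y$ has norm at most $\hat\rho$. Its skew-Hermitian part is the sum of a diagonal matrix of norm at most $\hat\rho$ and the off-diagonal part of $Y$ with the signs reversed below the diagonal.

Repeated bisection of the index set splits the latter matrix into $\lceil\log_2\kappa_i\rceil$ terms. Each is a direct sum of zero blocks and blocks $\left[\begin{smallmatrix}0&X\\-X^*&0\end{smallmatrix}\right]$, where $X$ is a submatrix of $Y$. Thus

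$$\|Z_{\mathcal L}\|\le(2+\lceil\log_2\kappa\rceil)\hat\rho.$$

For $(x,\mu)\in\mathcal L$, the image $(x^+,\mu^+)$ also lies in $\mathcal L$, so

$$\sqrt2\,\|x^+\|\le\|(x^+,\mu^+)\|\le\sqrt2\,\|Z_{\mathcal L}\|\,\|\mu\|.$$

The first equation in (5) now yields $\|\Gamma_i\|\le\|Z_{\mathcal L}\|+2\hat\rho$. Stacking the block rows gives

$$\|\Gamma\|\le\sqrt N\,(4+\lceil\log_2\kappa\rceil)\hat\rho.$$

Finally, $\Pi_{\mathcal C}$ is nonexpansive. By (3), $\Psi$ therefore has the Lipschitz constant $2\|R\|+3\|\Gamma\|\le q$ in the norm $\|x\|+\|\mu\|$. The remaining claims follow from Remark 3 and Banach's fixed-point theorem. □

## 4. Limits of eigenvalue tests

### 4.1. A family of test problems

Let $0<\tau<1$. We call a real $d\times d$ matrix $T$ *admissible* if it is strictly lower triangular and $S=T+T^T$ satisfies $\|S\|\le\tau$. Given such a $T$, a matrix $B\in\mathbb R^{m\times d}$ and an invertible $V\in\mathbb R^{m\times m}$, consider

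$$\min_{y,\xi}\ \tfrac12\|y\|^2+\tfrac12\xi^T(I-S)\xi\quad\text{s.t.}\quad V(y+B\xi)+e\ge0.\tag{6}$$

Controller 1 owns $y$ and all constraints, and controller 2 owns $\xi$. We take $\mathbf A^i=H/N$ and $\Omega^i=I-H_{ii}/N\succ0$. Then Assumption 1 holds and $W=I$. With $\mu=V^T\lambda$ and $\mathcal C=V^T\mathbb R^m_+$, Algorithm 2 reads

$$\xi^+=S\xi+B^T\mu,\qquad y^+=\mu^+=\Pi_{\mathcal C}(-B\xi-V^{-1}e).\tag{7}$$

Let $P_{\mathcal A}$ be the orthogonal projector onto the span of the rows of $V$ indexed by $\mathcal A$. On this active set, the linear part of the update of $\mu$ is $-P_{\mathcal A}B\xi$. Hence

$$\det(I-wG_{\mathcal A})=\det(I-wS+w^2B^TP_{\mathcal A}B).\tag{8}$$

Let $P_{(k)}$ denote the projector onto the first $k$ coordinates.

**Lemma 6.** *If $T$ is admissible and $0\le k\le d$, then $\det(I-wS+w^2TP_{(k)}T^T)$ has no zero in $|w|<1/\tau$. For $k=d$, it is identically one.*

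**Proof.** Put $P=P_{(k)}$ and $P'=I-P$. Since $TP'=P'TP'$,

$$I-wS+w^2TPT^T=(I-wTP)(I-wP'SP')(I-wPT^T).$$

The outer factors have determinant one, and $\|P'SP'\|\le\tau$. □

We will use a standard example from the theory of triangular truncation (cf. [9]). Let

$$\varphi(\zeta)=\frac{2\tau}{\pi}\arctan\zeta=\sum_{k\ge1}\varphi_k\zeta^k,\qquad\varphi_k=\frac{2\tau}{\pi k}\sin\frac{k\pi}2,\tag{9}$$

and let $T_d$ be the strictly lower triangular $d\times d$ matrix with entries $\varphi_{j-l}$ for $j>l$. It is admissible, because $T_d+T_d^T$ is a Toeplitz matrix with symbol $\tau\operatorname{sign}(\cos\theta)$. Testing with the vector $(\mathrm i^j/\sqrt d)_j$ gives

$$\|T_d\|\ge\frac{2\tau}\pi\sum_{k<d,\ k\text{ odd}}\frac{1-k/d}{k}\ge\frac\tau\pi(\ln d-1).\tag{10}$$

### 4.2. Sharpness of Theorem 5

**Theorem 7.** *For all $N\ge2$, $\kappa\ge1$ and $\tau\in(0,1)$, there is a problem satisfying Assumption 1 with $\hat\rho\le\tau$ whose optimal active set $\mathcal A$ satisfies*

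$$\rho(G_{\mathcal A})\ge\tau\Big(\frac{\sqrt{N-1}\,(\ln\kappa-1)}\pi-2\Big).$$

*If the right-hand side exceeds one, the solution is an unstable fixed point of Algorithm 2.*

**Proof.** In (6), take $T=T_\kappa$ and $B=T^T$, and use $N-1$ copies of controller 1. Let $V$ be orthogonal, with a first row $v^T$ such that $\|Tv\|=\|T\|$. Then $\rho(G_\emptyset)\le\tau$, and $G_{\mathcal A_i}$ is nilpotent for each copy by Lemma 6.

Let $\mathcal A$ consist of the first constraint of every copy, and choose $b$ and $e$ as in Remark 3. In the variables $(\xi,\lambda_{\mathcal A})$, the iteration matrix is $\operatorname{diag}(S,0)$ plus a skew-symmetric matrix. The nonzero eigenvalues of the latter are $\pm\mathrm i\gamma$, where $\gamma=\sqrt{N-1}\,\|T\|$.

If $\gamma>2\tau$, the Bauer–Fike theorem and the continuity of eigenvalues give an eigenvalue within $\tau$ of $\mathrm i\gamma$, and (10) yields the claim. If $\gamma\le2\tau$, the claimed bound is nonpositive. □

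### 4.3. No fixed margin suffices

In Theorem 7, the instability would be found by checking more active sets. Our main result shows that even the complete check can fail.

**Theorem 8.** *For every $\varepsilon\in(0,1)$ and $\Lambda>1$, there is a two-controller problem (6), satisfying Assumption 1, with the following properties.*

1. *$\rho(G_{\mathcal A})\le\varepsilon$ for every subset $\mathcal A$ of the constraints.*
2. *No constraint is active at the minimizer.*
3. *There is a strictly feasible $\bar p$ such that every start sufficiently close to $(\bar p,0)$ gives $\limsup_k\|p^{[k]}\|^{1/k}\ge\Lambda$.*

The construction uses nearly collinear constraint normals, so that the spectrum of $G_{\mathcal A}$ essentially depends only on the size of $\mathcal A$. Lemma 6 covers all sizes except the largest. The largest is governed by a polynomial

$$c(w)=f^T(I-wT^T)^{-1}(I-wT)^{-1}f.\tag{11}$$

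Let $\mathcal P_\tau$ be the set of these polynomials, for admissible $T$ of any size and real vectors $f$. Taking direct sums shows that $\mathcal P_\tau$ is a convex cone.

For a sequence $h=(h_k)_{k\ge0}$, write

$$h(w)=\sum_kh_kw^k,\qquad\|h\|_\Lambda^2=\sum_k\|h_k\|^2\Lambda^{-2k}.$$

**Lemma 9.** *Let $\tau\in(0,1)$ and $\Lambda>1$. There exist $c\in\mathcal P_\tau$ and $\delta,M>0$ such that:*

*(a) $1+w^2c(w)$ has no zero in $|w|\le1/\tau$.*

*(b) If real sequences $u,h$ of finite norm satisfy*

$$u(w)=c(w)\big(1+w^2u^-(w)\big)+h(w),\qquad u_k^-=\max(0,-u_k),\tag{12}$$

*then $\|u\|_\Lambda\le M(1+\|h\|_\Lambda)$ and $\|h\|_\Lambda>\delta$.*

The proof is given in Appendix B.

**Proof of Theorem 8.** Apply Lemma 9 with $\tau=\varepsilon/2$, and let $T$ and $f\in\mathbb R^d$ represent $c$ as in (11). Put $m=d+1$ and $B^T=[\,T\ \ f\,]$. For a small $\eta>0$, let row $j$ of $V$ be

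$$(-1)^{m-j}\big(1,\ \eta j,\ \dots,\ (\eta j)^{m-1}\big),\qquad j=1,\dots,m.$$

Choose $e>0$ with $\|V^{-1}e\|\le\eta$. The minimizer is then $p=0$, and property 2 holds.

*Spectral radii.* Identify $\mathbb R^m$ with the polynomials in $\theta$ of degree less than $m$. The kernel of $P_{\mathcal A}$ consists of the multiples of $\prod_{j\in\mathcal A}(\theta-\eta j)$. Hence $P_{\mathcal A}\to P_{(k)}$ as $\eta\to0$, where $k=|\mathcal A|$.

For $k\le d$, the limit of (8) is the polynomial in Lemma 6. For $k=m$, it is

$$\det\big((I-wT)(I-wT^T)+w^2ff^T\big)=1+w^2c(w).$$

All limiting spectral radii are thus at most $\tau$. There are finitely many active sets, so property 1 holds for small $\eta$.

*The limiting projection.* The dual cone $\mathcal C^*=\{y:Vy\ge0\}$ is generated by the monic polynomials $\prod_{l\ne j}(\theta-\eta l)$, $j=1,\dots,m$. As $\eta\to0$, it converges to the ray spanned by the last unit vector. The projections onto these cones therefore converge uniformly on the unit ball. Moreau's decomposition gives $\Pi_{\mathcal C}(v)=v+\Pi_{\mathcal C^*}(-v)$, so (7) takes the form

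$$\mu^{[k+1]}=\begin{bmatrix}-T^T\xi^{[k]}\\\max(0,-f^T\xi^{[k]})\end{bmatrix}+r_k,\qquad\|r_k\|\le\eta'\big(1+\|\xi^{[k]}\|\big),\tag{13}$$

where $0<\eta'\to0$ as $\eta\to0$.

*Divergence.* The point $\bar p=(-Bf,f)$ is strictly feasible. Consider any start with $\|\xi^{[0]}-f\|+\|\mu^{[0]}\|<\eta'$, and suppose that $\|\xi\|_\Lambda<\infty$. Put $u_k=f^T\xi^{[k]}$. Equations (7) and (13) give

$$(I-wT)(I-wT^T)\,\xi(w)=f\big(1+w^2u^-(w)\big)+n(w),\tag{14}$$

with

$$n(w)=\xi^{[0]}-f+wB^T\mu^{[0]}+w^2B^Tr(w).$$

The matrix on the left of (14) has a polynomial inverse, so (12) holds with

$$h(w)=f^T(I-wT^T)^{-1}(I-wT)^{-1}n(w).$$

Equations (13) and (14), together with the first bound in Lemma 9(b), yield a constant $K$, independent of $\eta$ and of the start, such that

$$\|h\|_\Lambda\le K\|n\|_\Lambda,\qquad\|\xi\|_\Lambda\le K(1+\|n\|_\Lambda),\qquad\|n\|_\Lambda\le K\eta'(1+\|\xi\|_\Lambda).$$

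For sufficiently small $\eta$, these inequalities force $\|h\|_\Lambda\le\delta$, which contradicts Lemma 9(b). Hence $\|\xi\|_\Lambda=\infty$, and property 3 follows. □

By Theorem 5, every problem with these properties satisfies $\Lambda\le q$, and therefore

$$\log_2\kappa\ge\frac{\Lambda}{3\sqrt2\,\varepsilon}-6.$$

For small $\varepsilon$, the phenomenon thus requires exponentially many constraints.

## 5. Conclusions

Under Assumption 1, the spectral radii of $N+1$ active sets bound the Lipschitz constant of the whole coordination map. The loss is a factor of order $\sqrt N\log2\kappa$, and this order cannot be improved for large $\kappa$. No threshold independent of the problem size exists for spectral radii, even if all active sets are checked. For Euclidean norms, the threshold $1/2$ is valid for all sizes.

Two questions remain open. The proof of Theorem 8 gives no upper bound on the size of the example, so we do not determine how fast the best threshold for the complete eigenvalue test tends to zero. We also do not know whether the constant $1/2$ in Proposition 4 can be raised to the value $1$ stated in [1].

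## Appendix A. An approximation lemma

The function $\varphi$ in (9) maps the unit disc conformally onto the strip $\Sigma=\{|\operatorname{Re}z|<\tau/2\}$ and preserves the sign of the imaginary part. Let $\zeta(z)$ be its inverse.

**Lemma 10.** *Let $Q\subset\Sigma$ be a closed rectangle with $0$ in its interior. There is a constant $K_Q$ with the following property. If $\delta>0$ and $c$ is an entire function with real coefficients satisfying*

$$K_Q\max_{z\in\partial Q}|c(1/z)-\delta|\le\delta,$$

*then $c$ is a uniform limit on $|w|\le1/\tau$ of elements of $\mathcal P_\tau$.*

**Proof.** We work in the real Banach space of functions with real coefficients that are holomorphic in $|w|<1/\tau$ and continuous up to the boundary. By the Hahn–Banach theorem, it suffices to show $\ell(c)\ge0$ for every continuous linear functional $\ell$ that is nonnegative on $\mathcal P_\tau$.

Put $\psi_j=\ell(w^j)$. Then $|\psi_j|\le\|\ell\|\tau^{-j}$, so $\psi(z)=\sum_{j\ge0}\psi_jz^{j+1}$ is holomorphic in $|z|<\tau$.

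*Step 1: a positive kernel.* On one-sided sequences, define $(\mathcal Tf)_j=\sum_{k\ge1}\varphi_kf_{j+k}$. On sequences supported in $\{0,\dots,d-1\}$, this operator is $T_d$ with the coordinates reversed. Applying $\ell$ to (11) gives

$$\sum_{i,j\ge0}\psi_{i+j}\langle\mathcal T^if,\mathcal T^jf\rangle\ge0\tag{A.1}$$

for all finitely supported real $f$. The form is real and symmetric, so (A.1) also holds for complex $f$ with the Hermitian inner product.

Choose $\beta\in(0,1)$ with $\sum_k|\varphi_k|\beta^k<\tau$. In the norm $\sup_j|f_j|\beta^{-j}$, the operator $\mathcal T$ has norm less than $\tau$, and the form (A.1) is continuous. By truncation, (A.1) extends to linear combinations of the sequences $(\zeta^j)_j$ with $|\zeta|<\beta$. These are eigenvectors of $\mathcal T$ with eigenvalues $\varphi(\zeta)$. Therefore

$$\frac{\psi(z)-\overline{\psi(v)}}{(z-\bar v)\big(1-\zeta(z)\overline{\zeta(v)}\big)}\tag{A.2}$$

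is a positive semidefinite kernel on a small open upper half-disc $D$ centered at $0$. In particular, $\operatorname{Im}\psi\ge0$ on $D$.

*Step 2: continuation to the strip.* We use the standard multiplier argument for reproducing kernels [10]. On the upper half $\Sigma_+$ of the strip,

$$k(z,v)=\frac{\mathrm i}{(z-\bar v)\big(1-\zeta(z)\overline{\zeta(v)}\big)}$$

is a product of two positive kernels. It is thus the kernel of a Hilbert space $\mathcal H$ of holomorphic functions. Put $s=(\psi-\mathrm i)/(\psi+\mathrm i)$ on $D$. By (A.2), the kernel $(1-s(z)\overline{s(v)})\,k(z,v)$ is positive semidefinite on $D$.

The functions $k(\cdot,v)$, $v\in D$, span a dense subspace of $\mathcal H$ by the identity theorem. Hence $k(\cdot,v)\mapsto\overline{s(v)}\,k(\cdot,v)$ extends to a contraction. Its adjoint $X$ satisfies $Xh=sh$ on $D$ for all $h\in\mathcal H$.

Taking a zero-free function $h=k(\cdot,v_0)$ extends $s=Xh/h$ holomorphically to $\Sigma_+$. Then $X$ is multiplication by $s$, so $|s|\le1$. By the maximum principle, $s$ omits the value $1$. Thus $\psi$ extends to $\Sigma_+$ with $\operatorname{Im}\psi\ge0$.

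The real section of $\Sigma$ lies in the disc $|z|<\tau$, where $\psi$ is already holomorphic. By reflection, $\psi$ is holomorphic on all of $\Sigma$.

*Step 3: a bound.* The function $\psi\circ\varphi=\sum_{n\ge1}\chi_n\zeta^n$ has real coefficients and nonnegative imaginary part on the upper half of the unit disc. For such functions, Rogosinski's inequality [11] states that $|\chi_n|\le n\chi_1$. Here $\chi_1=2\tau\psi_0/\pi$. On $\partial Q$, therefore, $|\psi|$ is at most $\psi_0$ times a constant depending only on $Q$ and $\tau$. Since $c$ is entire,

$$\ell(c)=\delta\psi_0+\frac1{2\pi\mathrm i}\oint_{\partial Q}\psi(z)\big(c(1/z)-\delta\big)\frac{dz}{z^2}\ \ge\ \psi_0\Big(\delta-K_Q\max_{\partial Q}|c(1/z)-\delta|\Big)\ge0$$

for a suitable $K_Q$ independent of $\ell$. □

## Appendix B. Proof of Lemma 9

The choice of $c$ is guided by harmonic balance. A rectifier passes a narrow-band oscillation with gain $1/2$, so we make $2+w^2c$ vanish at a point corresponding to a growing oscillation.

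Below, $\delta>0$ is small, and the constants in $O(\cdot)$ depend only on $\tau$ and $\Lambda$. Put

$$t=\Lambda w,\qquad\sigma=\frac{1+t^2}\delta,\qquad\phi_\delta(w)=\frac{4\pi\delta^2t^4}{(1+\delta+t^2)^2}=\frac{4\pi t^4}{(1+\sigma)^2}.$$

*Step 1: construction of $c$.* Let $Q=\{|\operatorname{Re}z|\le\tau/4,\ |\operatorname{Im}z|\le2\Lambda\}$ and

$$\mathcal K=\{|w|\le1/\Lambda\}\cup\{1/z:z\notin\operatorname{int}Q\}.$$

This set is compact and star-shaped, and it avoids the poles $\pm\mathrm i\sqrt{1+\delta}/\Lambda$ of $\phi_\delta$. By Runge's theorem, there is a real polynomial $\omega$ with $|\omega-\phi_\delta/w^2|\le\delta^2$ on $\mathcal K$. Define the entire functions

$$g_1=(1+\delta w^2)\exp(w^2\omega),\qquad c_1=\frac{g_1-1}{w^2}=\delta+(1+\delta w^2)\frac{\exp(w^2\omega)-1}{w^2}.$$

The curve $\{1/z:z\in\partial Q\}$ has positive distance from $\pm\mathrm i/\Lambda$. On this curve $\omega=O(\delta^2)$, and hence $c_1=\delta+O(\delta^2)$. Lemma 10 thus applies to $c_1$ for small $\delta$.

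If also $\delta<\tau^2$, then $g_1$ has no zero in $|w|\le1/\tau$. Choose $c\in\mathcal P_\tau$ so close to $c_1$ that $g=1+w^2c$ has no zero there either, and $|g-g_1|\le\delta$ there. This proves (a).

*Step 2: properties of $g$.* For $|t|\le1$, we have $\operatorname{Re}\sigma\ge0$ and $|t^4-1|\le2\delta|\sigma|$. It follows that

$$g(w)=\hat g(\sigma)+O(\delta),\qquad\hat g(\sigma)=\exp\frac{4\pi}{(1+\sigma)^2}=1+O\big(|1+\sigma|^{-2}\big).$$

In $\operatorname{Re}\sigma\ge0$, the function $1+\hat g$ vanishes exactly at $\sigma_\pm=\sqrt2-1\pm\mathrm i\sqrt2$. The circle $|t|=1$ corresponds to $2\operatorname{Re}\sigma=\delta|\sigma|^2$, which stays away from $\sigma_\pm$ for small $\delta$. Consequently, on $|t|=1$,

$$\frac1{g+1}=O(1),\qquad c=O(1),\qquad(1+t^2)\,c=O(\delta).\tag{B.1}$$

Next apply Rouché's theorem on a small fixed disc around $\sigma_+$, with $t=\mathrm i\sqrt{1-\delta\sigma}$. It gives a point $w_0=t_0/\Lambda$ with $|t_0|<1$ and

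$$g(w_0)=-1,\qquad\frac1{1-|t_0|^2}=O(1/\delta),\qquad|1-t_0^2|\ge1.\tag{B.2}$$

*Step 3: proof of (b).* Put $a_k=|u_k|$, so that $2u^-=a-u$. Equation (12) becomes

$$(g+1)\,u=c\,(2+w^2a)+2h.\tag{B.3}$$

By Parseval's identity, $\|\cdot\|_\Lambda$ is the normalized $L^2$ norm on $|t|=1$. Let

$$U=\|u\|_\Lambda=\|a\|_\Lambda,\qquad\nu=\|h\|_\Lambda,\qquad\Delta=\|(1-t^2)a\|_\Lambda.$$

Applying $\big||\alpha|-|\beta|\big|\le|\alpha+\beta|$ to each coefficient gives $\Delta\le\|(1+t^2)u\|_\Lambda$. Together with (B.1) and (B.3), this yields

$$\Delta\le\|(1+t^2)u\|_\Lambda=O\big(\delta(1+U)+\nu\big),\qquad\|(1-t^2)u\|_\Lambda=O(1+\Delta+\nu).$$

The sum of these two norms is at least $2U$. For small $\delta$, we conclude that

$$U=O(1+\nu),\qquad\Delta=O(\delta+\nu).$$

This proves the first bound in (b).

Finally, evaluate (B.3) at $w_0$. Since $c(w_0)=-2/w_0^2$, we obtain $2=w_0^2\big(h(w_0)-a(w_0)\big)$. The Cauchy–Schwarz inequality and (B.2) give

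$$2\le\frac{\nu+\Delta}{\sqrt{1-|t_0|^2}}=O\Big(\frac{\delta+\nu}{\sqrt\delta}\Big).$$

Once $\delta$ is fixed sufficiently small, this excludes $\nu\le\delta$. □

## References

[1] H. Scheu, W. Marquardt, Sensitivity-based coordination in distributed model predictive control, Journal of Process Control 21 (2011) 715–728.

[2] R. Schneider, R. Hannemann-Tamás, W. Marquardt, An iterative partition-based moving horizon estimator with coupled inequality constraints, Automatica 61 (2015) 302–307.

[3] R. Schneider, W. Marquardt, Convergence and stability of a constrained partition-based moving horizon estimator, IEEE Transactions on Automatic Control 61 (2016) 1316–1321.

[4] M. Pierer von Esch, A. Völz, K. Graichen, Sensitivity-based distributed programming for non-convex optimization, arXiv:2503.10174, 2025.

[5] M. Pierer von Esch, A. Völz, K. Graichen, Enforcing convergence in sensitivity-based distributed programming via transformed primal-dual updates, arXiv:2509.15938, 2025.

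[6] A. Cima, A. van den Essen, A. Gasull, E. Hubbers, F. Mañosas, A polynomial counterexample to the Markus–Yamabe conjecture, Advances in Mathematics 131 (1997) 453–457.

[7] W.P. Heath, J. Carrasco, M. de la Sen, Second-order counterexamples to the discrete-time Kalman conjecture, Automatica 60 (2015) 140–144.

[8] I. Gohberg, P. Lancaster, L. Rodman, Indefinite Linear Algebra and Applications, Birkhäuser, 2005.

[9] W. Kahan, Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$, Proceedings of the American Mathematical Society 39 (1973) 235–241.

[10] J. Agler, J.E. McCarthy, Pick Interpolation and Hilbert Function Spaces, American Mathematical Society, 2002.

[11] W. Rogosinski, Über positive harmonische Entwicklungen und typisch-reelle Potenzreihen, Mathematische Zeitschrift 35 (1932) 93–121.
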